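\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\title{Optimal Compression with Black-Box Flows\\ via Jacobian-Free Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local bits-back coding turns a flow model into a lossless code. When the flow has no special structure, this code forms and factorizes the Jacobian, which in dimension $d$ takes $d$ passes through the flow and $O(d^3)$ arithmetic. It also needs a supply of auxiliary bits. We introduce Jacobian-free coding, which avoids both costs. For any smooth $L$-bi-Lipschitz flow and any $L\le T\le d$, it codes finely discretized data within $O(Ld/T)$ bits of the theoretical codelength, using $O(T)$ passes, $O(Td)$ arithmetic, $O(d)$ memory and no auxiliary bits. We prove a matching lower bound for $T$ up to order $d/L$. It holds even for codes with unlimited computation and unlimited auxiliary bits. In high dimension, $\Theta(L/\varepsilon)$ passes are therefore necessary and sufficient for an overhead of $\varepsilon$ bits per dimension.
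\end{abstract}

\section{Introduction}

A generative model promises a codelength, its negative log likelihood, and it takes a coding algorithm to deliver that codelength. For flow models, the standard algorithm is the local bits-back coding of Ho, Lohn and Abbeel~\cite{lbb}. Their main result is that finely discretized data can be coded with an expected net length within $O(\sigma^2)$ of the model's codelength, where $\sigma$ is the level of some injected noise.

The cost of this result depends on the flow. For coupling layers it is linear in the dimension $d$, and later work has made such coders faster still~\cite{ivpf,iflow}. For a black-box flow, the algorithm computes the full Jacobian and a Cholesky factorization. Invertible residual networks~\cite{iresnet} and continuous-time flows~\cite{ffjord} have dense Jacobians, and fast coding for them was posed as a problem in~\cite{lbb}. To our knowledge it has stayed open, and no lower bound has been known.

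We determine the price of coding without the Jacobian. Our algorithm, \emph{Jacobian-free coding}, touches the Jacobian only through products with vectors. If the flow and its inverse are $L$-Lipschitz, then $O(T)$ such products bring the codelength within $O(Ld/T)$ bits of the theoretical value (Theorem~\ref{thm:upper}). For a fixed overhead per dimension, the number of products does not grow with $d$. We extend the algorithm to deep compositions and to low-precision data. We then prove that every lossless code making $T$ passes through the flow wastes $\Omega(Ld/T)$ bits on some flow, for $T$ between orders $L$ and $d/L$ (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Coding one high-precision datapoint with a black-box flow. Arithmetic and memory exclude the passes themselves.}
\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
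 & Passes & Arithmetic & Memory & Auxiliary bits & Excess bits\\
\midrule
Local bits-back~\cite{lbb} & $\Theta(d)$ & $O(d^3)$ & $O(d^2)$ & required & $O(\sigma^2)$\\
Jacobian-free, $L\le T\le d$ & $O(T)$ & $O(Td)$ & $O(d)$ & none & $O(Ld/T)$\\
Any code, $L\lesssim T\lesssim d/L$ & $T$ & unlimited & unlimited & unlimited & $\Omega(Ld/T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base 2 logarithm, $\ln$ for the natural logarithm, and $\rd{\cdot}$ for coordinatewise rounding. Norms are Euclidean or operator norms. For a random vector, $\|Y\|_{(p)}=(\E\|Y\|^p)^{1/p}$. From here on, constants hidden by asymptotic notation are absolute.

\medskip\noindent\textbf{Flow models}\quad
A flow is a diffeomorphism $f$ of $\R^d$ with Jacobian $J(x)$. It defines the density $p(x)=p_Z(f(x))\,|\det J(x)|$. The prior $p_Z$ is standard Gaussian or standard logistic with independent coordinates. In both cases $\|\nabla\ln p_Z(y)\|\le\sqrt d+\|y\|$, and $\E\|Z\|\le2\sqrt d$ for $Z\sim p_Z$. For $L\ge2$, let $\F(L,\beta)$ be the class of flows with
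\[
\|J(x)\|\le L,\qquad\|J(x)^{-1}\|\le L,\qquad\|J(x)-J(x')\|\le\beta\|x-x'\|\qquad\text{for all }x,x'.
\]

\noindent\textbf{Passes}\quad
A \emph{pass} is one evaluation of $f$ or $f^{-1}$, or one product of a vector with $J(x)$, $J(x)^\top$, $J(x)^{-1}$ or $J(x)^{-\top}$. These products are what automatic differentiation of $f$ and $f^{-1}$ provides. We work in exact real arithmetic. Rounding, elementary functions, scalar distribution functions and their inverses, and the coding of one scalar symbol each count as one operation.

\medskip\noindent\textbf{Lossless compression}\quad
Data are discretized to $\bar x=\delta\lfloor x/\delta\rfloor$, so bins have volume $\delta^d$ and the theoretical codelength is $-\log(p(x)\delta^d)$. A \emph{code} is an encoder and a decoder that share a random seed, independent of $f$ and the data, and learn about $f$ only through passes. The encoder receives $\bar x$. It may read a finite prefix $\mathsf a$ of a stream of fair \emph{auxiliary bits}, and it outputs a string $\mathsf m$. The code is \emph{lossless} for $f$ if the decoder, given any stream that begins with $\mathsf m$, returns $(\bar x,\mathsf a)$. This covers prefix codes and bits-back codes~\cite{hinton,bbans}. The \emph{redundancy} is the expected excess of the net length,
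\begin{equation}\label{eq:red}
\mathcal R(f)=\E\big[\,|\mathsf m|-|\mathsf a|+\log(p(x)\delta^d)\,\big],\qquad x\sim p .
\end{equation}
We use arithmetic coding~\cite{cover}. It codes a sequence of symbols, each with a distribution that may depend on the earlier symbols, in at most two bits more than the negative log of the product of their probabilities. We call the negative log probability of a symbol its \emph{cost}.

\section{Jacobian-free coding}\label{sec:upper}

Throughout this section, $T$ is an integer with $2\le L\le T\le d$. We set
\[
\sigma=T^3,\qquad M=T^5,\qquad\eta=M^2\delta .
\]
The algorithm works on the grid $\eta\Z^d$, and $\sigma$ is a noise level measured in steps of that grid.

\subsection{Background on local bits-back coding}

Local bits-back coding draws noise $u\sim\mathcal N(0,\sigma^2JJ^\top)$ from auxiliary bits, adds it to $f(x)$, and transmits the sum $z$. The residual between $x$ and $f^{-1}(z)$ is then close to $-J^{-1}u$. It is isotropic, so it is easy to code. Drawing $u$ consumes $\log|\det J|$ more bits than coding the residual produces, and this gives the Jacobian term of the codelength.

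We keep this plan. The expensive step is drawing $u$, which needs a factorization of $H=JJ^\top$. We instead draw isotropic noise and stretch it by approximately $H^{1/2}$, using a bijection of integer vectors.

\subsection{Noise from the datapoint itself}\label{sec:noise}

Let $\gamma_s$ be the law of $\rd{sN}$ for a standard Gaussian scalar $N$, whose distribution function is $\Phi$. Given a digit $c\in\{0,\dots,M-1\}$ and a uniform dither $\theta\in[0,1)$ from the seed, put
\[
G(c)=\rd{\,\sigma\,\Phi^{-1}\big((c/M+\theta)\bmod1\big)} .
\]
We exclude the null set $\theta\in M^{-1}\Z$. For each fixed $c$, the integer $G(c)$ has law $\gamma_\sigma$. The digits that $G$ maps to a given $j$ form a cyclic interval with at most $M\gamma_\sigma(j)+1$ elements. The \emph{rank} of $c$ is its position in its interval, so $G(c)$ and the rank determine $c$. On vectors, $G$ acts coordinatewise, with a fresh dither for every digit. We apply it to the two lowest base-$M$ digits of the data, and this replaces the auxiliary bits.

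\subsection{Shaping noise without the Jacobian}\label{sec:shape}

A linear map that is well approximated by a lattice bijection must preserve volume, and $H^{1/2}$ need not. We therefore carry a second noise vector $g$, which shrinks as $u$ grows. We stretch $u$ in small steps and scramble $g$ before each one. The scrambling keeps $g$ nearly isotropic, so the determinant ends up recorded in the length of $g$.

\medskip\noindent\textbf{The steps}\quad
Let $S=\frac12\ln H$, so that $\tr S=\ln|\det J|$. Let $\rho\in(0,1)$ solve $4\rho=L^2(1-\rho)^2$, and let $\mathsf C_k$ be the Chebyshev polynomial of the first kind of degree $k$. Then (Appendix~\ref{app:sched})
\begin{equation}\label{eq:cheb}
S=\sum_{k\ge1}\frac{\rho^k}{k}\Big[\mathsf C_k\big(I-2H^{-1}/L^2\big)-\mathsf C_k\big(I-2H/L^2\big)\Big].
\end{equation}
Let $S_j$ be the sum of the terms with $2^j\le k<2^{j+1}$. By the Chebyshev recurrence, a product with $S_j$ takes $O(2^j)$ passes. Set
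\[
m=\lfloor\log T\rfloor,\qquad b_j=e^{-2^j/L},\qquad n_j=4\big\lceil Tb_j/\sqrt{2^jL}\,\big\rceil .
\]
Define $A_1,\dots,A_N$ by listing $n_j$ copies of $S_j/n_j$ for $j=m,m-1,\dots,0$, in that order. Their sum $R=S_0+\dots+S_m$ approximates $S$.

\medskip\noindent\textbf{One step}\quad
Let $P=I+A_t$, and let $Q=\sum_{i=0}^9(-A_t)^i$ be its approximate inverse. Let $O_t$ be a uniformly random cyclic shift of the coordinates, followed by multiplication by unbiased, pairwise independent signs that are independent of the shift. Each $O_t$ takes $O(\log d)$ fresh bits of the seed. Step $t$ maps $(u,g)\in\Z^d\times\Z^d$ to $(u',g')$ by
\begin{equation}\label{eq:lift}
y=O_tg+\rd{Pu},\qquad g'=\rd{Qy}-u,\qquad u'=y-\rd{Pg'} .
\end{equation}
These three assignments can be undone in reverse order, so the step is an exact bijection. It approximates $(u,g)\mapsto(Pu,P^{-1}O_tg)$. We write $\textsc{Shape}_J$ for the composition of the $N$ steps.

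\begin{lemma}\label{lem:shape}
Let $\|J\|,\|J^{-1}\|\le L$. Then $\|R-S\|\le2L/T$, and $\textsc{Shape}_J$, its inverse, and a product with $R$ each take $O(T)$ passes and $O(Td)$ arithmetic. Let $(u,g)=\textsc{Shape}_J(u_0,g_0)$, where $(u_0,g_0)$ is independent of the $O_t$ and all its coordinates have law $\gamma_\sigma$. Then $\|u\|_{(4)}\le d^{O(1)}$ and
\[
\max\big\{\|J^{-1}u\|_{(2)},\ e^{\tr R/d}\,\|g\|_{(2)}\big\}\le\big(1+O(L/T)\big)\,\sigma\sqrt d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:shape}.

\subsection{A concrete algorithm for black-box flows}

Algorithm~\ref{alg:enc} puts the pieces together. To code $g$ we need its scale, which we estimate from one uniformly random unit vector $v$ in the seed. The decoder can compute this estimate before it reads $g$ (Appendix~\ref{app:dec}).

\begin{algorithm}[h]
\small
\caption{Jacobian-free encoding (decoding in Appendix~\ref{app:dec})}\label{alg:enc}
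\begin{algorithmic}[1]
\Require data $\bar x\in\delta\Z^d$, flow $f$, parameters $L$ and $T$, seed
\State Write $\bar x/\delta=M^2k+Mc+c'$ with $k\in\Z^d$ and $c,c'\in\{0,\dots,M-1\}^d$
\State $(u,g)\gets\textsc{Shape}_J\big(G(c),G(c')\big)$, where $J=J(\eta k)$ \Comment{$J$ is never formed}
\State $z\gets\rd{f(\eta k)/\eta}+u$ \ and \ $r\gets k-\rd{f^{-1}(\eta z)/\eta}$
\State $\hat\tau\gets v^\top Rv$
\State Encode $z$ using the prior mass of the cell $\eta\big(z+[-\frac12,\frac12)^d\big)$\label{line:z}
\State Encode the coordinates of $r$ using $\gamma_\sigma$, then those of $g$ using $\gamma_{\sigma e^{-\hat\tau}}$
\State Encode the rank of each coordinate of $c$ and $c'$, uniformly on its interval
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds whenever $2\le L\le T\le d$ and $\delta\le d^{-C}/(1+\beta)$. Algorithm~\ref{alg:enc} is lossless for every $f\in\F(L,\beta)$ and reads no auxiliary bits. Encoding and decoding each take $O(T)$ passes, $O(Td)$ arithmetic and $O(d)$ words of working memory. For every such $f$ and every $x\in\R^d$, the length averaged over the seed satisfies
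\begin{equation}\label{eq:main}
\E|\mathsf m|\le-\log\big(p(x)\delta^d\big)+C\,\frac{Ld}{T}+\sqrt\delta\,\|f(x)\| .
\end{equation}
\end{theorem}

The proof adds up the costs of the symbols. Write $\mathsf h=\frac12\log(2\pi e\sigma^2)$. Appendix~\ref{app:len} shows that, up to $O(Ld/T)$ and the last term of~\eqref{eq:main}, the expected costs are at most
\begin{equation}\label{eq:ledger}
\underbrace{-\log\big(p_Z(f(x))\eta^d\big)}_{z},\qquad
\underbrace{d\mathsf h}_{r},\qquad
\underbrace{d\mathsf h-\log|\det J(x)|}_{g},\qquad
\underbrace{2d(\log M-\mathsf h)}_{\text{ranks}} .
\end{equation}
Since $\eta=M^2\delta$, their sum is $-\log(p(x)\delta^d)$.

The bound holds for each datapoint, so the data need not follow the model. For any fixed flow and data distribution, some fixed seed meets it on average. The required precision is $O(\log d+\log(1+\beta))$ bits per coordinate. At $T=d$ the redundancy is $O(L)$ bits for the whole datapoint, with $O(d^2)$ arithmetic and $O(d)$ memory. Unlike the excess in~\cite{lbb}, it does not tend to zero with the noise level.

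\subsection{Compositions of flows}

The constant $L$ of a deep flow can be exponential in its depth. Coding one layer at a time, as in~\cite{lbb}, avoids this. We replace line~\ref{line:z} by a recursive call that codes the datapoint $\eta z$ with the remaining layers, bin width $\eta$ and a fresh seed.

\begin{corollary}\label{cor:comp}
Let $f=f_K\circ\dots\circ f_1$ with every $f_i\in\F(L,\beta)$, and let $2\le L\le T\le d$. The recursive code is lossless, reads no auxiliary bits, and makes $O(T)$ passes through each layer. For every $x$,
\[
\limsup_{\delta\to0}\ \big(\E|\mathsf m|+\log(p(x)\delta^d)\big)\le O(KLd/T).
\]
\end{corollary}

A residual layer $x+F(x)$ with $\operatorname{Lip}(F)\le\lambda<1$ has $L=\max\{2,1/(1-\lambda)\}$. A continuous-time flow splits into layers with $L=2$ if we cut time into intervals over which the Lipschitz constant of the vector field integrates to at most $\ln2$. So both families, when their Jacobians are Lipschitz, can be coded to within $\varepsilon$ bits per dimension with a number of passes that does not grow with $d$.

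\subsection{Dequantization for low-precision data}

For integer data $x^\circ$, we use the bits-back dequantization of~\cite{lbb}. Take $\delta=2^{-\ell}$ as small as Theorem~\ref{thm:upper} requires. Read $\ell d$ auxiliary bits to select a bin in $x^\circ+[0,1)^d$, and code that bin with Algorithm~\ref{alg:enc}. The bin determines both $x^\circ$ and the bits. Averaging~\eqref{eq:main} over the cube bounds the expected net length by
\[
\E\big[-\log p(x^\circ+U)\big]+CLd/T+\sqrt\delta\,\E\|f(x^\circ+U)\|,\qquad U\text{ uniform on }[0,1)^d .
\]
The first term is the uniform dequantization objective. In this setting auxiliary bits are still needed.

\section{Optimality}\label{sec:lower}

We now show that the term $Ld/T$ cannot be improved. Linear flows already force it.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all $2\le L\le T\le d/(2L)$ and all $\delta>0$. Suppose a code is lossless for every linear flow in $\F(L,0)$, and its encoder and decoder each make at most $T$ passes. Then some such flow has
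\[
\mathcal R(f)\ge c_0\,\frac{Ld}{T}-\log L .
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
There is an absolute constant $C_0$ such that, for $C_0L\le T\le d/(C_0L)$ and $\delta$ as in Theorem~\ref{thm:upper}, the least worst-case redundancy over $\F(L,\beta)$ among lossless codes with at most $T$ passes is $\Theta(Ld/T)$.
\end{corollary}

\begin{proof}
For the upper bound, run Algorithm~\ref{alg:enc} with a small constant multiple of $T$, and average~\eqref{eq:main} using $\E\|f(x)\|\le2\sqrt d$. For the lower bound, $c_0Ld/T\ge c_0C_0L^2\ge2\log L$ when $C_0$ is large.
\end{proof}

In particular, if $\varepsilon$ is below a small constant and $d$ exceeds a large constant times $L^2/\varepsilon$, then redundancy $\varepsilon d$ takes $\Theta(L/\varepsilon)$ passes. The lower bound counts all passes, including preprocessing. It does not restrict codes that know the architecture of the flow, or that share work across datapoints.

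For $f(x)=Jx$, every pass is a product with $J$, $J^\top$, $J^{-1}$ or $J^{-\top}$. We call such a product a \emph{query}. Let $\mathcal G=\{J:\|J\|,\|J^{-1}\|\le L\}$.

\subsection{Codes as determinant estimators}

\begin{lemma}\label{lem:est}
A code as in Theorem~\ref{thm:lower} yields a randomized algorithm that makes at most $2T+1$ queries and outputs $w\ge0$ with the following properties. For every invertible $J$, we have $\E w\le1/|\det J|$. For $J\in\mathcal G$, equality holds, and the redundancy of $x\mapsto Jx$ is $\E[\,w|\det J|\,\log(w|\det J|)\,]$.
\end{lemma}

\begin{proof}
Draw a seed, and run the decoder on a stream of fair bits to obtain some $(\bar x,\mathsf a)$. Run the encoder on $\bar x$ with auxiliary bits $\mathsf a$. Stop either run if it exceeds $T$ passes. Accept if both runs finish, the encoder reads exactly $\mathsf a$, and its output $\mathsf m$ is a prefix of the stream. On acceptance, draw $x$ uniformly from the bin of $\bar x$ and put
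\[
w=2^{|\mathsf m|-|\mathsf a|}\,p_Z(Jx)\,\delta^d .
\]
In all other cases, including runs that never finish, $w=0$.

Fix $J$ and the seed. A pair $(\bar x,\mathsf a)$ determines $\mathsf m$, so it is accepted with probability at most $2^{-|\mathsf m|}$. For each $\bar x$, the strings $\mathsf a$ that the encoder can read form a prefix-free set, so $\sum_{\mathsf a}2^{-|\mathsf a|}\le1$. Hence $\E w\le\int p_Z(Jx)\,dx=1/|\det J|$.

If $J\in\mathcal G$, the code is lossless and all these inequalities are equalities. Reweighting by $w|\det J|$ then gives $(x,\mathsf a)$ the density $p(x)2^{-|\mathsf a|}$, which is its law in~\eqref{eq:red}. Finally, $\log(w|\det J|)$ is the quantity inside the expectation in~\eqref{eq:red}.
\end{proof}

\subsection{Flows that hide their scale}

For integers $a,b\ge0$ and a positive definite $k\times k$ matrix $\Sigma$, let $\nu_{k,a,b,\Sigma}$ be the law on $k\times k$ matrices with density
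\begin{equation}\label{eq:nu}
c_{k,a,b}\,(\det\Sigma)^{(k+b)/2}\,|\det J|^a\,\det(\Sigma+J^\top J)^{-(2k+a+b)/2}.
\end{equation}
It is the law of $J_0\Sigma^{1/2}$ for $J_0\sim\nu_{k,a,b,I}$. For equivalent laws $P_0$ and $P_1$, write $\chi(P_0,P_1)=\int(dP_0/dP_1)\,dP_0$. Appendix~\ref{app:lower} proves the next two lemmas. The first says that queries reveal little about the scale of $J$.

\begin{lemma}\label{lem:hide}
Let $|s|\le1/16$. Consider a randomized adaptive algorithm that makes at most $q$ queries, where $1\le q\le d-1$. Let $P_0$ and $P_1$ be the laws of its output under $\nu_{d,a,b,I}$ and $\nu_{d,a,b,e^sI}$. Then
\[
\ln\chi(P_0,P_1)\le36\,s^2\,q\,(a+b+2q).
\]
\end{lemma}

\begin{lemma}\label{lem:ens}
Let $2\le L\le\sqrt d$ and $n=\lceil126\,d/L\rceil$. Put $\mu=\nu_{d,n+1,n,I}$ and $\tilde\mu=\nu_{d,n,n+1,I}$. Then
\[
\frac{d\tilde\mu}{d\mu}=\frac1{|\det J|},\qquad\E_{\tilde\mu}\frac1{|\det J|}=1+\frac dn,\qquad\tilde\mu(\mathcal G)\ge0.95 .
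\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypotheses give $d\ge2L^2\ge8$. Put $s=L/(120000\,T)$. Let $P_0$ be the law of $w$ when $J\sim\mu$, and let $P_1$ be its law when $J$ is $e^{s/2}$ times a sample of $\mu$. Let $\Lambda=(dP_1/dP_0)(w)$. Expectations $\E_0$ are over $J\sim\mu$ and the randomness of the estimator.

By Lemmas~\ref{lem:est} and~\ref{lem:ens},
\[
\E_0[w\Lambda]=\E_{P_1}w\le e^{-sd/2}\,\E_\mu|\det J|^{-1}=e^{-sd/2}.
\]
Apply Lemma~\ref{lem:hide} with $q=2T+1\le\min\{3T,d-1\}$. Here $a+b+2q=2n+4T+3\le259\,d/L$, so
\[
\ln\E_0[1/\Lambda]\le30000\,s^2\,Td/L=sd/4 .
\]
Let $\pi=\tilde\mu(\mathcal G)$. Reweight the experiment by $\pi^{-1}w\,1\{J\in\mathcal G\}$, and denote expectation under the new law by $\E_*$. By the same two lemmas, this is a probability law, and under it $J\sim\tilde\mu(\cdot\mid\mathcal G)$. Moreover, $\E_*\log(w|\det J|)$ is the redundancy averaged over this $J$. We have
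\[
\E_*\Lambda\le\frac{e^{-sd/2}}\pi,\qquad
\E_*\frac1{w\Lambda}\le\frac{e^{sd/4}}\pi,\qquad
\E_*\frac1{|\det J|}\le\frac{1+d/n}\pi .
\]
The product of these three random variables is $1/(w|\det J|)$. Applying Jensen's inequality to each and adding gives
\[
\E_*\ln(w|\det J|)\ge\frac{sd}4-\ln\Big(1+\frac L{126}\Big)+3\ln0.95\ge\frac{Ld}{480000\,T}-\ln L .
\]
Some $J\in\mathcal G$ has at least the average redundancy.
\end{proof}

\section{Related work}

The closest work is local bits-back coding~\cite{lbb}. From it we take the noise covariance $JJ^\top$, the isotropic residual, the layerwise recursion and the treatment of dequantization. Integer discrete flows~\cite{idf}, iVPF~\cite{ivpf} and iFlow~\cite{iflow} give fast coders for particular layers, such as coupling layers and $1\times1$ convolutions, and do not address dense black-box Jacobians. Using part of a datapoint in place of auxiliary bits appears in~\cite{shvc}.

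Reducing a gap by taking many small steps is the idea of annealed importance sampling~\cite{neal} and of Jarzynski's identity~\cite{jarzynski}. It has been used for bits-back coding with latent variable models~\cite{mcbits} and diffusion models~\cite{vdm}. The three-stage integer map~\eqref{eq:lift}, with $Q=P^{-1}$ and no scrambling, is the block lifting of lossless audio coding~\cite{geiger,li}. Random trace probes~\cite{hutchinson}, Chebyshev expansions of the logarithm~\cite{han}, and the multilevel allocation of work among polynomial degrees~\cite{hallman} come from trace estimation. Those methods produce an estimate of a log determinant, whereas a code needs an exact bijection.

Ruan et al.~\cite{mcbits} build codes from unbiased estimators, and Lemma~\ref{lem:est} goes the other way. The identity behind it is the importance sampling formula for $1/|\det J|$ recorded in~\cite{sohl}. Lemma~\ref{lem:hide} follows the hidden random matrix method, previously used with Gaussian, Wishart and Haar matrices~\cite{simchowitz,braverman,dem}. Those bounds do not allow separate products with the inverse, which a flow provides. We use the classical matrix $F$ distribution~\cite{muirhead} because it is stable under all four kinds of product. Oracle lower bounds for compressing discrete samplable sources were proved by Wee~\cite{wee}.

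\section{Conclusion}

We gave a lossless code for black-box flows whose cost is linear in the dimension at any fixed overhead per dimension. We also showed that its redundancy of order $Ld/T$ is optimal for $T$ between orders $L$ and $d/L$. The optimal dependence on $L$ outside this range remains open. Our results are theoretical. We have not optimized constants or run experiments, and we assume exact passes, whereas residual and continuous-time flows are inverted numerically in practice.

\appendix

\section{Details on Jacobian-free coding}

\subsection{The schedule}\label{app:sched}

For $y\in[-1,1]$ we have the classical expansion $\ln(1-2\rho y+\rho^2)=-2\sum_{k\ge1}\rho^k\mathsf C_k(y)/k$. Take $y=1-2\lambda/L^2$ with $0\le\lambda\le L^2$. By the choice of $\rho$, we have $1-2\rho y+\rho^2=(1-\rho)^2(1+\lambda)$. Both $H$ and $H^{-1}$ have spectrum in $[0,L^2]$, and $\ln H=\ln(I+H)-\ln(I+H^{-1})$. This proves~\eqref{eq:cheb}.

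Since $\rho=e^{-2\operatorname{arsinh}(1/L)}\le e^{-1/L}$, term $k$ of~\eqref{eq:cheb} has norm at most $2e^{-k/L}/k$. Therefore $\|S_j\|\le2b_j$. Because $2^{m+1}>T$,
\[
\|R-S\|\le\frac2T\sum_{k\ge1}e^{-k/L}\le\frac{2L}T,\qquad\text{and hence}\qquad\|R\|\le\ln L+2 .
\]
A step at level $j$ has $\|A_t\|\le h_j:=2b_j/n_j$. The definition of $n_j$ and $T\ge L$ give
\begin{equation}\label{eq:h}
h_j\le\frac12,\qquad h_j\le\frac{\sqrt{2^jL}}{2T}\le\frac12\sqrt{2^j/L}.
\end{equation}
Splitting the sums at $2^j=L$ gives $\sum_jb_j2^{j/2}=O(\sqrt L)$ and $\sum_jb_j=O(\ln L)$. It follows that
\begin{equation}\label{eq:sums}
\sum_{j\le m}n_j2^j=O(T),\qquad
\sum_{j\le m}n_jh_j^2=2\sum_{j\le m}b_jh_j=O(L/T),\qquad
\sum_{j\le m}n_jh_j=O(\ln L).
\end{equation}
A step uses eleven products with $A_t$. So the first sum gives $N=O(T)$ and the costs claimed in Lemma~\ref{lem:shape}. The Chebyshev recurrence stores $O(1)$ vectors.

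Let $R_t=A_1+\dots+A_t$ and $R_0=0$. Suppose step $t$ is at level $j$. Levels are visited in decreasing order, so $R_{t-1}$ and $R_t$ involve only terms of~\eqref{eq:cheb} with $k\ge2^j$, with weights in $[0,1]$. Using $e^{-y}\le1/(1+y)$, their norms are at most
\[
2\sum_{k\ge2^j}\frac{e^{-k/L}}k\le2+2\int_{2^j/L}^\infty\frac{dy}{y(1+y)}=2+2\ln(1+L/2^j).
\]
By~\eqref{eq:h}, $1+L/2^j\le1/(2h_j^2)$. Thus
\begin{equation}\label{eq:cond}
e^{\|R_{t-1}\|},\ e^{\|R_t\|}\le\min\{2h_j^{-4},\,17L^2\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

Let $(u_t,g_t)$ be the state after $t$ steps. Fix a step at level $j$, and abbreviate $A=A_t$ and $h=h_j$. Put $E=I-PQ=A^{10}$. All of $A$, $P$, $Q$, $E$, $R_t$ and $S$ are functions of $H$, so they are symmetric and commute. Expanding~\eqref{eq:lift} gives
\begin{equation}\label{eq:step}
u_t=P(I+E)u_{t-1}+EO_tg_{t-1}+e_u,\qquad g_t=QO_tg_{t-1}-Eu_{t-1}+e_g .
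\end{equation}
If $e_1,e_2,e_3$ are the three rounding errors, then $e_g=Qe_1+e_2$ and $e_u=Ee_1-Pe_2-e_3$. Since $\|P\|\le3/2$ and $\|Q\|\le2$, both have norm at most $2\sqrt d$. We track
\[
\alpha_t=\|e^{-R_t}u_t\|_{(2)},\qquad\alpha_t'=e^{\tr R_t/d}\,\|g_t\|_{(2)} .
\]

For $|\lambda|\le h$ we have $0<(1+\lambda)e^{-\lambda}\le1$. Hence $\|e^{-A}P(I+E)\|\le1+h^{10}\le e^{2h^2}$. This controls the first term of $u_t$.

For any fixed $g$, we have $\E[O_tg(O_tg)^\top]=\|g\|^2I/d$. Since $O_t$ is independent of $g_{t-1}$,
\[
\|QO_tg_{t-1}\|_{(2)}^2=\frac{\tr Q^2}{d}\,\|g_{t-1}\|_{(2)}^2 .
\]
An eigenvalue $\lambda$ of $A$ gives the eigenvalue $(1-\lambda^{10})/(1+\lambda)$ of $Q$, which lies in $(0,e^{-\lambda+h^2}]$. Hoeffding's lemma, applied to a uniformly random eigenvalue of $A$, gives $\tr e^{-2A}/d\le e^{-2\tr A/d+2h^2}$. Therefore $e^{\tr A/d}(\tr Q^2/d)^{1/2}\le e^{2h^2}$. This controls the first term of $g_t$.

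By~\eqref{eq:cond}, each cross term in~\eqref{eq:step} enters the recursion with a coefficient of at most $\|E\|\,e^{\|R_t\|+\|R_{t-1}\|}\le4h^2$. Each rounding term contributes at most $34L^2\sqrt d$. The triangle inequality now gives
\[
\max\{\alpha_t,\alpha_t'\}\le e^{6h^2}\max\{\alpha_{t-1},\alpha_{t-1}'\}+34L^2\sqrt d .
\]
Initially $\alpha_0,\alpha_0'\le(\sigma+\frac12)\sqrt d$. By~\eqref{eq:sums} and $\sigma=T^3$,
\[
\max\{\alpha_N,\alpha_N'\}\le e^{O(L/T)}\big(\sigma+O(TL^2)\big)\sqrt d\le\big(1+O(L/T)\big)\sigma\sqrt d .
\]
Since $\|J^{-1}u\|=\|e^{-S}u\|\le e^{2L/T}\|e^{-R}u\|$, this proves the second moment bounds.

Finally, \eqref{eq:step} gives the pointwise bound
\[
\max\{\|u_t\|,\|g_t\|\}\le e^{3h}\max\{\|u_{t-1}\|,\|g_{t-1}\|\}+2\sqrt d .
\]
With the third sum in~\eqref{eq:sums}, we get $\|u\|_{(4)}\le L^{O(1)}(\sigma+T)\sqrt d\le d^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:comp}}\label{app:len}

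Losslessness is shown in Appendix~\ref{app:dec}. The resource bounds follow from Appendix~\ref{app:sched}, as the seed takes $O(d)$ words and there are $O(d)$ scalar symbols. It remains to verify~\eqref{eq:ledger}, which we do in nats.

Fix $x$. The point $x_0=\eta k$ and the matrix $J=J(x_0)$ do not depend on the seed, and $\|x-x_0\|\le\eta\sqrt d$. Lemma~\ref{lem:shape} applies to $(u,g)$. We have $\eta\le d^{10}\delta$ and $L\le d$, and we take $C$ larger than the absolute exponents that arise below. By Jensen's inequality on each unit cell, for $y\in\Z^d$,
\begin{equation}\label{eq:gauss}
-\sum_i\ln\gamma_s(y_i)\le\frac d2\ln(2\pi s^2)+\frac{\|y\|^2+d/12}{2s^2}.
\end{equation}

\noindent\textbf{The latent $z$}\quad
We have $\eta z=f(x_0)+\eta(u+e_0)$ with $\|e_0\|\le\sqrt d/2$. Every point of the cell of $z$ is therefore within
\begin{equation}\label{eq:zeta}
\zeta=\eta\big(\|u\|+(1+L)\sqrt d\big)\quad\text{of }f(x),\qquad\text{where}\quad\|\zeta\|_{(2)}\le d^{O(1)}\delta .
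\end{equation}
By the gradient bound on the prior, $z$ costs at most $-\ln(p_Z(f(x))\eta^d)+\zeta(\sqrt d+\|f(x)\|+\zeta)$. The last summand has expectation at most $1+\frac12\sqrt\delta\,\|f(x)\|$.

\medskip\noindent\textbf{The residual $r$}\quad
The Jacobian of $f^{-1}$ is $\beta L^3$-Lipschitz. Taylor's theorem at $f(x_0)$ gives
\[
\|r+J^{-1}u\|\le(1+L)\sqrt d/2+\tfrac12\beta L^3\eta\,\|u+e_0\|^2 .
\]
By the fourth moment bound, the last term has root mean square at most $\beta\delta\,d^{O(1)}\le1$. Thus $\|r\|_{(2)}\le(1+O(L/T))\sigma\sqrt d$. By~\eqref{eq:gauss}, the expected cost of $r$ is at most $\frac d2\ln(2\pi e\sigma^2)+O(Ld/T)$.

\medskip\noindent\textbf{The second vector $g$}\quad
Let $\tau=\tr R/d=\E\hat\tau$. We use the following consequence of the logarithmic Sobolev inequality on the sphere~\cite[Section 5.1]{ledoux}. If $F$ is $\ell$-Lipschitz on the unit sphere of $\R^d$, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\ell^2/(2(d-1))}$ for all real $\lambda$. The function $v^\top Rv$ is $2\|R\|$-Lipschitz, so
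\[
\E e^{2\hat\tau}\le e^{2\tau}e^{8\|R\|^2/(d-1)}\le e^{2\tau}\big(1+O(L/T)\big).
\]
Here we used $\|R\|^2=O(L)$ and $d\ge T$. Also $\hat\tau$ is independent of $g$, and $e^{2\tau}=O(L^2)$. By~\eqref{eq:gauss} and Lemma~\ref{lem:shape}, the expected cost of $g$ is at most
\[
\frac d2\ln(2\pi\sigma^2)-\tr R+\E e^{2\hat\tau}\cdot\frac{\E\|g\|^2+d/12}{2\sigma^2}\le\frac d2\ln(2\pi e\sigma^2)-\tr R+O(Ld/T).
\]
Now $\tr R\ge\ln|\det J(x_0)|-2Ld/T$. The function $\ln|\det J(\cdot)|$ is $dL\beta$-Lipschitz, because $\|J(x')^{-1}J(x'')\|\le1+L\beta\|x'-x''\|$. So replacing $x_0$ by $x$ changes it by at most $1$.

\medskip\noindent\textbf{The ranks}\quad
Write $\gamma=\gamma_\sigma$. By Jensen's inequality, the entropy of $\gamma$ is at least the differential entropy $\frac12\ln(2\pi e\sigma^2)$. Also $\ln(1+y)\le\sqrt y$ for $y\ge0$. Each of the $2d$ ranks thus has expected cost at most
\[
\sum_j\gamma(j)\ln\big(M\gamma(j)+1\big)\le\ln M-\tfrac12\ln(2\pi e\sigma^2)+M^{-1/2}\sum_j\sqrt{\gamma(j)} .
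\]
The Gaussian tail gives $\sum_j\sqrt{\gamma(j)}=O(\sqrt\sigma)$, so the last term is $O(\sqrt{\sigma/M})=O(1/T)$.

\medskip
Adding these costs and the two bits lost by arithmetic coding proves~\eqref{eq:main}. \qed

\medskip\noindent\textbf{Compositions}\quad
Let $x^{(0)}=x$, and let $x^{(i)}$ be the point $\eta z$ produced by layer $i$. It lies on the grid of width $M^{2i}\delta$. For small $\delta$, every layer meets the precision requirement. Given $x^{(i-1)}$, the bounds above show that the symbols of layer $i$ other than $z$ have expected cost at most
\[
2d\ln M-\ln|\det J_{f_i}(x^{(i-1)})|+O(Ld/T).
\]
By~\eqref{eq:zeta} and induction, $x^{(i)}\to f_i\circ\dots\circ f_1(x)$ in mean square as $\delta\to0$. The log determinants are Lipschitz, so their expectations converge. By the gradient bound on the prior, the last latent has expected cost $-\ln\big(p_Z(f(x))(M^{2K}\delta)^d\big)+o(1)$. Summing and using the chain rule proves Corollary~\ref{cor:comp}. \qed

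\section{Full algorithms}\label{app:dec}

Algorithm~\ref{alg:dec} reads the symbols in the order in which they were written. Each coding distribution depends only on the seed and on quantities already recovered. Each assignment inverts an assignment of the encoder exactly, so the output is $\bar x$.

\begin{algorithm}[h]
\small
\caption{Jacobian-free decoding}\label{alg:dec}
\begin{algorithmic}[1]
\State Decode $z$ using the prior, then $r$ using $\gamma_\sigma$
\State $k\gets r+\rd{f^{-1}(\eta z)/\eta}$ \ and \ $u\gets z-\rd{f(\eta k)/\eta}$ \Comment{Products with $J(\eta k)$ are now available}
\State $\hat\tau\gets v^\top Rv$; decode $g$ using $\gamma_{\sigma e^{-\hat\tau}}$
\For{$t=N,\dots,1$} \Comment{$P$ and $Q$ are those of step $t$}
\State $y\gets u+\rd{Pg}$; \ $u\gets\rd{Qy}-g$; \ $g\gets O_t^{-1}(y-\rd{Pu})$
\EndFor
\State Decode the ranks, and recover $c$ and $c'$ from $u=G(c)$ and $g=G(c')$
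\State \Return $\delta(M^2k+Mc+c')$
\end{algorithmic}
\end{algorithm}

\section{Details on optimality}\label{app:lower}

\subsection{The ensemble, and proof of Lemma~\ref{lem:ens}}

The law $\nu_{k,a,b,I}$ is invariant under transposition and under orthogonal transformations on either side. The substitution $K=J^{-\top}$ has $dJ=|\det K|^{-2k}dK$. It shows that $c_{k,a,b}=c_{k,b,a}$ and that
\begin{equation}\label{eq:inv}
J\sim\nu_{k,a,b,\Sigma}\quad\Longrightarrow\quad J^{-\top}\sim\nu_{k,b,a,\Sigma^{-1}} .
\end{equation}

We use standard facts about Wishart matrices~\cite[Chapter 3]{muirhead}. Let $Y$ be a $k\times k$ matrix with density proportional to $|\det Y|^ae^{-\tr Y^\top Y/2}$, so that $Y^\top Y$ is standard Wishart with $k+a$ degrees of freedom. Let $W$ be an independent standard Wishart matrix with $k+b$ degrees of freedom. Integrating out $W$ shows that $YW^{-1/2}\sim\nu_{k,a,b,I}$. For a fixed unit vector $u$, we have $1/(u^\top W^{-1}u)\sim\chi^2_{b+1}$. So $\|Ju\|^2$ is a ratio $\chi^2_{k+a}/\chi^2_{b+1}$ of independent variables, and
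\begin{equation}\label{eq:beta}
\frac1{1+\|Ju\|^2}\sim\operatorname{Beta}\Big(\frac{b+1}2,\frac{k+a}2\Big)\qquad\text{for }J\sim\nu_{k,a,b,I}.
\end{equation}

The first claim of Lemma~\ref{lem:ens} follows from~\eqref{eq:nu} and $c_{d,n,n+1}=c_{d,n+1,n}$. For the second, Bartlett's decomposition writes $|\det Y|$ and $(\det W)^{1/2}$ as products of independent chi variables. Hence
\[
\E_{\tilde\mu}|\det J|^{-1}=\prod_{i=n+1}^{n+d}\E[\chi_i^{-1}]\,\E[\chi_{i+1}]=\prod_{i=n+1}^{n+d}\frac i{i-1}=1+\frac dn .
\]

For the third, an $m\times d$ standard Gaussian matrix with $m\ge d$ has all singular values in $[\sqrt m-\sqrt d-t,\ \sqrt m+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$~\cite[Theorem II.13]{ds}. Take $t=3$ and write $\sqrt{d+n}=(1+y)\sqrt d$. The choice of $n$ gives $y\ge14/L$. With probability at least $1-4e^{-9/2}>0.95$, all singular values of $Y$ and $W^{1/2}$ lie in $[y\sqrt d-3,\ (2+y)\sqrt d+4]$. Since $\sqrt d\ge L\ge2$ and $(L-1)y\ge7$, we then have
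\[
\|J\|,\ \|J^{-1}\|\le\frac{4+y}{y-3/L}\le L . \tag*{\qed}
\]

\subsection{Conditioning on one query}\label{app:cond}

Let $J\sim\nu_{k,a,b,\Sigma}$ with $k\ge2$, and fix a unit vector $u$. We consider the queries $Ju$ (type $\iota=0$) and $J^\top u$ (type $\iota=1$). In both cases we reveal more than was asked, namely the triple
\[
y=\begin{cases}Ju/\|Ju\|&\text{if }\iota=0,\\u&\text{if }\iota=1,\end{cases}\qquad v=J^{-1}y,\qquad\xi=J^\top y .
\]
The triple determines the answer, which is $y/\|v\|$ or $\xi$. Note that $\xi^\top v=1$.

Let $U$ and $V$ be $k\times(k-1)$ matrices whose columns are orthonormal bases of $y^\perp$ and $v^\perp$, chosen as measurable functions of these subspaces. Put $J'=U^\top JV$. Since $U^\top Jv=0$,
\begin{equation}\label{eq:reduce}
J=y\xi^\top+UJ'V^\top,\qquad J^{-1}=vy^\top+(I-v\xi^\top)VJ'^{-1}U^\top,\qquad|\det J|=\frac{|\det J'|}{\|v\|}.
\end{equation}
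Given the triple, any later query to $J$ can thus be answered with one query to $J'$.

\begin{lemma}\label{lem:cond}
Given the triple, $J'\sim\nu_{k-1,\,a+\iota,\,b+2-\iota,\,\Sigma'}$, where $\Sigma'=\big(V^\top(\Sigma+\xi\xi^\top)^{-1}V\big)^{-1}$. With respect to a measure that does not depend on $\Sigma$, the triple has density
\begin{equation}\label{eq:lik}
\ell(\Sigma)=(\det\Sigma)^{(\iota-1)/2}\,(1+v^\top\Sigma v)^{-(k+a+\iota-1)/2}\,(1+\xi^\top\Sigma^{-1}\xi)^{-(k+b+1-\iota)/2}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that Lebesgue measure $dJ$ is the product of a measure on triples and $|\det J'|^\iota\,dJ'$.

For $\iota=0$, the matrix $V$ is fixed, and $J$ is given by $(Ju,JV)$. Once $Ju$ is fixed, the map $JV\mapsto(\xi^\top V,J')$ is orthogonal. The triple is equivalent to $(Ju,\xi^\top V)$, so the claim follows.

For $\iota=1$, the matrix $U$ is fixed, and $J$ is given by $(\xi,U^\top J)$. The linear Blaschke--Petkantschin formula~\cite[Theorem 7.2.1]{sw} states that Lebesgue measure on $(k-1)\times k$ matrices $J'V^\top$ is a constant times the product of $|\det J'|\,dJ'$ and the uniform measure on the row space. Here the row space is $v^\perp$. Together with $\xi$ it determines $v$, because $\xi^\top v=1$. The claim follows again.

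Next, $\Sigma+J^\top J=(\Sigma+\xi\xi^\top)+VJ'^\top J'V^\top$. Taking Schur complements in the basis $(v/\|v\|,V)$ gives
\[
\det(\Sigma+J^\top J)=\frac{1+v^\top\Sigma v}{\|v\|^2}\,\det(\Sigma'+J'^\top J'),\qquad
\det\Sigma'=\frac{\|v\|^2\,(1+\xi^\top\Sigma^{-1}\xi)\det\Sigma}{1+v^\top\Sigma v}.
\]
Substitute these into~\eqref{eq:nu}. The factors that involve $J'$ are $|\det J'|^{a+\iota}\det(\Sigma'+J'^\top J')^{-(2k+a+b)/2}$. This is the stated law, since $2k+a+b=2(k-1)+(a+\iota)+(b+2-\iota)$. Its integral over $J'$ is a constant times $(\det\Sigma')^{-(k+1+b-\iota)/2}$. Collecting the factors that depend on $\Sigma$ gives~\eqref{eq:lik}.
\end{proof}

\subsection{The information in one query}

Call a pair $(\Sigma_0,\Sigma_1)$ \emph{$(s,t)$-close} if
\[
e^{-|s|}\Sigma_0\preceq\Sigma_1\preceq e^{|s|}\Sigma_0\qquad\text{and}\qquad\operatorname{rank}(\Sigma_1-e^s\Sigma_0)\le t .
\]
Closeness is preserved by $\Sigma\mapsto F^\top\Sigma F$ for any $F$ of full column rank. Inverting both matrices makes the pair $(-s,t)$-close, because $\Sigma_1^{-1}-e^{-s}\Sigma_0^{-1}=-e^{-s}\Sigma_1^{-1}(\Sigma_1-e^s\Sigma_0)\Sigma_0^{-1}$. Adding $\xi\xi^\top$ to both makes it $(s,t+1)$-close. So the map $\Sigma\mapsto\Sigma'$ of Lemma~\ref{lem:cond} takes $(s,t)$-close pairs to $(s,t+1)$-close pairs.

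\begin{lemma}\label{lem:one}
Let $|s|\le1/16$, let $(I,\Sigma_1)$ be $(s,t)$-close, and put $B=a+b+t+2$. For either type of query, under $J\sim\nu_{k,a,b,I}$,
\[
\E\big[\ell(I)/\ell(\Sigma_1)\big]\le e^{36s^2B}.
\]
\end{lemma}

\begin{proof}
Write $\Sigma_1=e^D$. Then $\|D\|\le|s|$ and $\operatorname{rank}(D-sI)\le t$. Let $\Pi$ be the orthogonal projection onto the span of $u$ and the range of $D-sI$. Its rank $t'$ is at most $t+1$.

\emph{Reduction to curvature.} Put $\varphi(\theta)=\ln\ell(I)-\ln\ell(e^{\theta D})$. Then $\varphi(0)=0$. Also $\E e^{-\varphi(\theta)}=1$ for every $\theta$, as $e^{-\varphi(\theta)}$ is a likelihood ratio. Let $\Gamma=\max_{[-2,1]}\varphi''$. Taylor's theorem gives $2\varphi(1)+\varphi(-2)\le3\Gamma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E e^{\varphi(1)}\le\E\big[e^{-\varphi(-2)/2}e^{3\Gamma/2}\big]\le\big(\E e^{3\Gamma}\big)^{1/2}.
\end{equation}

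\emph{Bounding the curvature.} Let $D_i$ be the eigenvalues of $D$, and let $v_i$ be the coordinates of $v$ in an eigenbasis. Consider a random variable that takes the value $0$ with weight $1$ and the value $D_i$ with weight $v_i^2$. Up to a constant, $\ln(1+v^\top e^{\theta D}v)$ is its cumulant generating function. The variable lies in $[-|s|,|s|]$, and for one of the two constants $0$ and $s$, it differs from that constant with probability at most
\[
\psi(v)=\frac{\min\{\|v\|^2,\ 1+\|\Pi v\|^2\}}{1+\|v\|^2}\le1 .
\]
Exponential tilting by $|\theta|\le2$ multiplies probabilities by at most $e^{4|s|}\le4/3$. The second derivative in $\theta$ is the tilted variance, so it is at most $\frac{16}3s^2\psi(v)$. The same argument applies to $\xi$. From~\eqref{eq:lik},
\begin{equation}\label{eq:Gamma}
3\Gamma\le8s^2\big[(k+a)\psi(v)+(k+b+1)\psi(\xi)\big]\le8s^2\big[k\,(\psi(v)+\psi(\xi))+B\big].
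\end{equation}

\emph{Exponential moments.} Call a random variable $X\ge0$ \emph{small} if $\E e^{\lambda kX/2}\le(1-\lambda)^{-B/2}$ for all $0\le\lambda<1$. A $\operatorname{Beta}(\alpha,\alpha')$ variable with $\alpha\le B/2$ and $\alpha+\alpha'\ge k/2$ is small, including the constant $1$ when $\alpha'=0$. Indeed, its $j$th moment is at most $\alpha(\alpha+1)\cdots(\alpha+j-1)(2/k)^j$, and summing the exponential series gives $(1-\lambda)^{-\alpha}$. We claim that $\psi(v)+\psi(\xi)$ is at most a sum of four small variables, some of which may be zero.

For $\iota=1$, we have $v=J^{-1}u$ and $\xi=J^\top u$. Bound
\[
\psi(v)\le\frac1{1+\|v\|^2}+\frac{\|\Pi v\|^2}{\|v\|^2},
\]
and likewise for $\xi$. The first terms are small by~\eqref{eq:beta}, \eqref{eq:inv} and invariance under transposition. Each of $v$ and $\xi$ has a uniformly distributed direction. So the second terms have law $\operatorname{Beta}(t'/2,(k-t')/2)$ and are small.

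For $\iota=0$, we have $v=u/\|Ju\|$, so $\psi(v)\le1/(1+\|Ju\|^2)$. This is small by~\eqref{eq:beta}. Also $\psi(\xi)\le X:=(1+\|\Pi\xi\|^2)/(1+\|\xi\|^2)$. Take $\Sigma=\Pi+(1-\lambda)(I-\Pi)$ in~\eqref{eq:lik}. Since $\Pi v=v$,
\[
1=\E\frac{\ell(\Sigma)}{\ell(I)}=(1-\lambda)^{(b+1+t')/2}\ \E(1-\lambda X)^{-(k+b+1)/2}.
\]
As $e^{\lambda kX/2}\le(1-\lambda X)^{-(k+b+1)/2}$ and $b+1+t'\le B$, the variable $X$ is small. This proves the claim.

Apply H\"older's inequality to the four variables, with $\lambda=64s^2\le1/4$:
\[
\E e^{8s^2k(\psi(v)+\psi(\xi))}\le(1-64s^2)^{-B/2}\le e^{64s^2B}.
\]
With~\eqref{eq:Gamma} this gives $\E e^{3\Gamma}\le e^{72s^2B}$, and~\eqref{eq:cs} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

We prove a more general statement by induction on $q$. Let $|s|\le1/16$, let $(\Sigma_0,\Sigma_1)$ be $(s,t)$-close, and let $0\le q\le k-1$. For any algorithm with at most $q$ queries, the laws $P_0,P_1$ of its output under $\nu_{k,a,b,\Sigma_0}$ and $\nu_{k,a,b,\Sigma_1}$ satisfy
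\begin{equation}\label{eq:ind}
\ln\chi(P_0,P_1)\le36s^2\sum_{i=0}^{q-1}(a+b+t+2+3i).
\end{equation}

The case $q=0$ is trivial. Let $q\ge1$. The quantity $\chi$ is jointly convex and does not increase under processing. We may therefore assume that the algorithm is deterministic and that its first query uses a unit vector.

If the first query is to $J^{-1}$ or $J^{-\top}$, regard the algorithm as querying the matrix $J^{-\top}$. By~\eqref{eq:inv}, this swaps $a$ with $b$ and replaces $s$ by $-s$, which leaves~\eqref{eq:ind} unchanged. Next, regard it as querying $J\Sigma_0^{-1/2}$. This preserves the types of the queries and closeness, and it makes $\Sigma_0=I$. The first query is now of a type treated in Appendix~\ref{app:cond}, and we reveal its triple.

By~\eqref{eq:reduce}, the rest of the run is an algorithm with at most $q-1$ queries to $J'$. Given the triple, this algorithm is the same under both hypotheses. By Lemma~\ref{lem:cond}, the two conditional laws of $J'$ belong to the family~\eqref{eq:nu}, in dimension $k-1$, with $a+b$ increased by $2$ and an $(s,t+1)$-close pair of scale matrices. By induction, the conditional value of $\ln\chi$ is at most the right side of~\eqref{eq:ind} without its term $i=0$, whatever the triple.

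The value of $\chi$ for the triple and the output together is the expectation, under $\Sigma_0$, of $\ell(I)/\ell(\Sigma_1)$ times the conditional value of $\chi$. Lemma~\ref{lem:one} supplies the missing term $i=0$. Discarding the triple cannot increase $\chi$, so~\eqref{eq:ind} holds.

Finally, $(I,e^sI)$ is $(s,0)$-close, and for $q\ge1$,
\[
\sum_{i=0}^{q-1}(a+b+2+3i)=q\Big(a+b+\frac{3q+1}2\Big)\le q\,(a+b+2q). \tag*{\qed}
\]

\end{document}
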